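\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\EW}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Minimax $L_2$-Separation Rates in Testing Sobolev Regularity
under Equivalent Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function of Sobolev smoothness $t$ is observed in Gaussian white noise, and we test whether it lies in a Sobolev ball of smoothness $s>t$. For the ball of the wavelet norm, Gutzeit showed that the minimax $L_2$-separation rate is the signal-detection rate $n^{-t/(2t+1/2)}$. We ask whether this is a property of the Sobolev space or of the norm chosen on it. For $s<2t$ it is a property of the norm. Every equivalent Hilbert norm gives the signal-detection rate, but an open and dense set of equivalent norms gives exactly the estimation rate $n^{-s/(2s+1)}$, and every exponent in between occurs. Among norms within a factor $1+\eps$ of the wavelet norm, the worst separation is of order
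$$n^{-\frac{t}{2t+1/2}}+\eps^{\frac{1}{4s+2}}\,n^{-\frac{s}{2s+1}},$$
uniformly in $\eps\in(0,1]$. Familiar norms already differ: for $s=1$, the norm $\|f\|_{L_2}+\|f'\|_{L_2}$ has the signal-detection exponent, whereas $\|\,|f|+|f'|\,\|_{L_2}$ has the estimation exponent.

\medskip\noindent
\textbf{MSC:} 62G10, 46B03.\\
\textbf{Keywords:} minimax hypothesis testing, composite null hypothesis, Gaussian white noise, Sobolev ball, renorming.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
Consider an unknown $f\in L_2=L_2([0,1])$, observed through
\begin{equation}\label{model}
\dx Y(x)=f(x)\,\dx x+n^{-1/2}\,\dx B(x),\qquad x\in[0,1],
\end{equation}
where $B$ is a standard Brownian motion and $n\geq1$ an integer. The law of $Y$ is denoted by $\PR_f$. We write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\dist$ for norm, scalar product and distance in $L_2$.

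\paragraph{Testing problem}~\\
Fix $s>t>0$, $L\geq R>0$ and $\eta\in(0,1)$. Let $\cB_s$ be the Sobolev space of smoothness $s$ and $B_t(L)$ the Sobolev ball of smoothness $t$ and radius $L$, both defined in section \ref{setting}. For any of the equivalent norms $N$ on $\cB_s$, put $K_N=\{f:N(f)\leq R\}$ and consider
\begin{equation}\label{problem}
H_0:~f\in K_N\qquad\text{vs.}\qquad H_1:~f\in B_t(L),~\dist(f,K_N)>\rho.
\end{equation}
The minimax separation is
$$\rho^\ast(N)=\inf\Big\{\rho>0~;~\exists~\text{test }\varphi:~\sup_{H_0}\PR_f(\varphi=1)+\sup_{H_1}\PR_f(\varphi=0)\leq\eta\Big\}.$$
Minimax rates of estimation and of signal detection do not depend on the choice of $N$, and it is customary to take whichever norm is most convenient. The usual justification is that the difficulty is monotone in the ball. It does not apply to \eqref{problem}, since enlarging $K_N$ shrinks the alternative. Our question is whether the order of $\rho^\ast(N)$ depends on $N$, and if so, how.

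\paragraph{Related questions and literature}~\\
Write
$$r_n(\sigma)=n^{-\frac{\sigma}{2\sigma+1}}.$$
Then $r_n(s)$ is the rate of estimation under $H_0$, and $r_n(2t)=n^{-t/(2t+1/2)}$ is the rate of signal detection in $B_t(L)$ \cite{IS}. The infimum test of Bull and Nickl \cite{BN}, see also \cite{GP}, uses only the entropy of the null hypothesis. It places the separation rate between $r_n(2t)$ and $r_n(2t)+r_n(s)$, which leaves a gap when $s<2t$. Carpentier \cite{Car} closed this gap for the wavelet ball of the Besov space $B^s_{2,\infty}$. Gutzeit \cite{Gut}, our starting point, closed it for the wavelet ball of $\cB_s$. In both cases the lower end is the true rate. We show that, on the single space $\cB_s$, the whole gap is filled by equivalent norms, and that the upper end is the typical case.

It is known that the shape of a null hypothesis matters. For cones of positive, monotone or convex functions, testing is nearly as hard as estimation \cite{JN}. In $\RR^d$, Blanchard, Carpentier and Gutzeit \cite{BCG} show that a Euclidean ball needs separation at most $d^{1/4}/\sqrt n$, that an orthant needs $\sqrt{d/n}$ up to logarithms, and that inflated orthants give intermediate rates. Null hypotheses given by $\ell_p$-balls are treated in \cite{KMWB}. Those given by a quadratic functional are treated in \cite{CD}, with separation measured by the functional itself. These works do not compare equivalent norms on a fixed smoothness space. For a simple null hypothesis, renorming the alternative changes only constants, see \cite{ISa}. A sensitivity to renorming was recently noted for one particular estimator, the minimum norm interpolator \cite{KB}. We are not aware of an earlier treatment of the question above.

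Several of our tools are borrowed. The ellipsoid statistic uses ordered weights, as in Kneip's theory of ordered linear smoothers \cite{Kne}. Lemma \ref{codes} is a second-moment form of the soft-covering argument of information theory \cite{Wyn,HV}. The priors in section \ref{LBder} use the moment-matching method of \cite{LNS,JN,CL}.

\section{Setting}\label{setting}
\paragraph{Sobolev spaces and admissible norms}~\\
As in \cite{Gut}, let $\{\psi_{j,k}:j\geq2,\,1\leq k\leq2^j\}$ be an orthonormal wavelet basis of $L_2$. Let $P_j$ be the projection onto level $j$ and $P_i^j=P_i+\dots+P_j$. For $r\geq0$ define
$$\|f\|_r^2=\sum_{j\geq2}4^{jr}\|P_jf\|^2,\qquad \cB_r=\{f:\|f\|_r<\infty\},\qquad B_r(A)=\{f:\|f\|_r\leq A\}.$$
H\"older's inequality gives
\begin{equation}\label{interp}
\|f\|_m\leq\|f\|^{1-m/s}\|f\|_s^{m/s},\qquad 0\leq m\leq s.
\end{equation}
A norm $N$ on $\cB_s$ is \emph{admissible} if it is equivalent to $\|\cdot\|_s$ and $\sup_{f\in K_N}\|f\|_t<L$. The second condition places the null hypothesis strictly inside the model. It holds for a given equivalent norm once $L$ is large, and it always holds if $N\geq\|\cdot\|_s$. The problem of \cite{Gut} is the case $N=\|\cdot\|_s$, $L=R$. We give the set of admissible norms the usual metric $\sup_{f\neq0}|\ln(N(f)/N'(f))|$.

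The symbols $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to positive constants, valid for all large $n$. Unless stated otherwise, constants may depend on $s,t,R,L,\eta$ and on the norm.

\paragraph{Ellipsoids and their observed projections}~\\
An \emph{ellipsoid} in $\cB_s$ is a set $c+rU$ with $c\in\cB_s$ and $r\geq0$, where $U$ is the unit ball of an equivalent Hilbert norm. We call $U$ its \emph{shape}. Its axes need not be related to the wavelet basis. An orthogonal projection $P$ of rank $d$ maps it onto an ellipsoid in $\RR^d$, possibly degenerate. The corresponding part of the observation \eqref{model} is a vector $X\sim\mathcal N(Pf,I_d/n)$.

For $\cG\subset L_2$, let $\cH(\cG,\delta)$ be the logarithm of the least number of $L_2$-balls of radius $\delta$, centred in $\cG$, that cover $\cG$.

\section{Main results}
\subsection{Upper Bound}\label{UBsec}
\paragraph{The test}~\\
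Let $E\subset\RR^d$ be an ellipsoid with centre $c$ and semi-axes $a_1,\dots,a_d\geq0$, and let $X_i$ be the coordinates of $X-c$ along its axes. Define
\begin{equation}\label{stat}
T(X,E)=\sup_{\lambda>0}\Big\{\sum_{i=1}^d\frac{\lambda}{\lambda+a_i^2}\Big(X_i^2-\frac1n\Big)-\lambda\Big\}.
\end{equation}
Without the correction $1/n$, this is the Lagrange dual expression for $\dist(X,E)^2$.

Let $J_0\leq J$ be the smallest integers $\geq2$ with $2^{-J_0s}\leq r_n(2t)$ and $2^{-Jt}\leq r_n(2t)$. Put $P=P_2^{J_0}$ and $P'=P_{J_0+1}^J$, and let $X$ and $X'$ be the corresponding observations. Given a finite family $\cE$ of ellipsoids and a number $\Delta>0$, we say that $E\in\cE$ is \emph{discarded} if $T(X,PE)>3\Delta^2$. Given also $\delta>0$, the test accepts $H_0$ if and only if
\begin{equation}\label{test}
T(X',\{0\})\leq3\Delta^2\quad\text{and some }h\in K_N\text{ has }\dist(h,E)>\delta\text{ for all discarded }E.
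\end{equation}

For this test to have power, each $h\in K_N$ must be close to a member of $\cE$ that is far from $f$. The following theorem bounds the number of ellipsoids needed for this.

\begin{thm}\label{UB}
Let $N$ be admissible, $Q$ an equivalent Hilbert norm with scalar product $(\cdot,\cdot)_Q$, and $M$ a continuous seminorm on $\cB_s$ such that
\begin{equation}\label{round}
Q(h)^2-Q(u)^2\leq2M(u-h)\qquad\text{whenever }N(h)\leq R=N(u).
\end{equation}
Put $\cG=\{g\in\cB_s:(f,g)_Q\leq M(f)\text{ for all }f\in\cB_s\}$. Then for all $n\geq1$ and $\delta>0$,
$$\rho^\ast(N)\leq C\Big(r_n(2t)+\delta+\sqrt{\cH(\cG,\delta)/n}\Big).$$
The constant $C$ depends only on $s,t,R,L,\eta$ and on a number $b\geq1$ for which $M\leq bQ$ and both $N$ and $Q$ lie between $b^{-1}\|\cdot\|_s$ and $b\|\cdot\|_s$.
\end{thm}

\begin{cor}\label{cor}
Let $N$ be admissible.
\begin{enumerate}
\item[(a)] If $N$ is a Hilbert norm, or a finite sum of Hilbert seminorms, then $\rho^\ast(N)\asymp r_n(2t)$.
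\item[(b)] Suppose that in Theorem \ref{UB} we have $M(f)\leq\kappa\|f\|^{1-m/s}Q(f)^{m/s}$ for some $\kappa>0$ and $m\in[0,s]$. Then, with $\sigma=2s-m$,
$$\rho^\ast(N)\leq C\big(r_n(2t)+\kappa^{\frac1{2\sigma+1}}r_n(\sigma)\big),$$
where $C$ depends only on $s,t,R,L,\eta,b,m$.
\item[(c)] In every case, $r_n(2t)\lesssim\rho^\ast(N)\lesssim r_n(2t)+r_n(s)$.
\end{enumerate}
\end{cor}

\subsection{Remark on the relation to \texorpdfstring{\cite{Gut} and \cite{BN}}{earlier bounds}}
The two earlier upper bounds are the extreme cases of Theorem \ref{UB}. If $N=Q$, we may take $M=0$, so $\cG$ is a single point; for the wavelet norm this gives the rate of \cite{Gut}. For an arbitrary norm we may take $M$ to be a multiple of $Q$. Then $\cG$ is a Sobolev ball of smoothness $s$, and we obtain the bound of \cite{BN}, restated in (c).

In between, \eqref{round} holds whenever $N^2-Q^2$ is $2$-Lipschitz on $K_N$ with respect to $M$. In that case $2\cG$ contains the gradients of $N^2-Q^2$ in the interior of $K_N$. Thus the entropy of the null hypothesis is replaced by the entropy of the gradients of its non-quadratic part.

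Lemma \ref{conc} below also shows that every ellipsoid in $\RR^d$ can be tested at separation $C_\eta d^{1/4}/\sqrt n$, whatever its semi-axes. For Euclidean balls this is contained in \cite[Theorem 5.1]{BCG}.

\subsection{Lower Bound}
When $s<2t$, the rate in Corollary \ref{cor}(a) is exceptional.

\begin{thm}\label{generic}
There is an open and dense set of admissible norms $N$ for which
$$\rho^\ast(N)\asymp r_n(2t)+r_n(s).$$
\end{thm}

The next result determines how fast the rate can deteriorate near the wavelet norm. It also shows that the exponent in Corollary \ref{cor}(b) is sharp for every $m$.

\begin{thm}\label{near}
For $\eps\in(0,1]$, let $\mathcal N_\eps$ be the set of norms with $\|\cdot\|_s\leq N\leq(1+\eps)\|\cdot\|_s$.
\begin{enumerate}
\item[(a)] We have
$$\sup_{N\in\mathcal N_\eps}\rho^\ast(N)\asymp r_n(2t)+\eps^{\frac1{4s+2}}r_n(s),$$
where neither the constants nor the threshold for $n$ depend on $\eps$. For each $\eps$, this order is attained by a single norm that does not depend on $n$.
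\item[(b)] For each $\eps$ and each $\sigma\in[s,2s]$, some $N\in\mathcal N_\eps$ has $\rho^\ast(N)\asymp r_n(2t)+r_n(\sigma)$.
\end{enumerate}
\end{thm}

For $s<2t$, part (a) says that the signal-detection rate holds uniformly over $\mathcal N_{\eps_n}$ if and only if $\eps_n\lesssim n^{-(2t-s)/(2t+1/2)}$. Part (b), with $\sigma\in[s,2t]$, gives every exponent allowed by Corollary \ref{cor}(c).

\section{Alternative settings}
\paragraph{Norms defined through derivatives}~\\
The norms behind Theorems \ref{generic} and \ref{near} come from a random construction. The same effects occur among classical norms. In this section $s$ is an integer, and we assume that $\cB_s=H^s([0,1])$ with equivalent norms. This holds for a sufficiently regular basis from \cite{CDV}, enumerated from coarse to fine.

\begin{thm}\label{deriv}
Let $N$ be admissible.
\begin{enumerate}
\item[(a)] If $N(f)=\sum_{k=0}^s\|f^{(k)}\|$, or $N(f)=\|f\|_{L_p}+\|f^{(s)}\|$ with $1\leq p\leq\infty$, then $\rho^\ast(N)\asymp r_n(2t)$.
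\item[(b)] Let $N(f)=\|F(f,f',\dots,f^{(s)})\|$ for a seminorm $F$ on $\RR^{s+1}$. Suppose that $y\mapsto F(x,y)^2$ is not a polynomial for some $x\in\RR^s$. Then, with $\sigma=s$,
\begin{equation}\label{expo}
r_n(2t)+r_n(\sigma)^{1+\alpha}\lesssim\rho^\ast(N)\lesssim r_n(2t)+r_n(\sigma)\qquad\text{for every }\alpha>0.
\end{equation}
\item[(c)] If $N(f)^2=\|f^{(s)}\|^2+\|\,|f|+|f^{(m)}|\,\|^2$ for an integer $1\leq m<s$, then \eqref{expo} holds with $\sigma=2s-m$.
\end{enumerate}
\end{thm}

This gives a complete dichotomy for $N(f)=\|F(f,f^{(s)})\|$, where $F$ is a norm on $\RR^2$. If $F(1,y)^2$ is a polynomial, it has degree two, and $F$ is Euclidean by homogeneity. So for $s<2t$, a Euclidean $F$ gives the signal-detection exponent and every other $F$ gives the estimation exponent.

For example, $s=2$ and $t=7/4$ give three different exponents on $H^2([0,1])$:
$$\begin{array}{l|l}
N(f)&\rho^\ast(N)\\\hline
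\|f\|+\|f'\|+\|f''\|&\asymp n^{-7/16}\\
\big(\|\,|f|+|f'|\,\|^2+\|f''\|^2\big)^{1/2}&n^{-3/7+o(1)}\\
\|\,|f|+|f'|+|f''|\,\|&n^{-2/5+o(1)}
\end{array}$$

\paragraph{Open problems}~\\
Parts (b) and (c) determine the exponent, but not the factor $n^{o(1)}$. We also do not know whether Theorem \ref{UB} has a version that is sharp for each individual norm.

\section{Proof of the upper bounds}
From now on we write $K=K_N$.

\subsection{General preparations}
\paragraph{Concentration of $T(X,E)$}
\begin{lemma}\label{conc}
Let $X=\theta+\xi/\sqrt n$ with $\xi\sim\mathcal N(0,I_d)$, and let $E\subset\RR^d$ be an ellipsoid. Then
$$\tfrac12\dist(\theta,E)^2-\frac{S+Z}{n}\leq T(X,E)\leq2\dist(\theta,E)^2+\frac{S+Z}n,$$
where the random variables $S$ and $Z$ satisfy, for all $x>0$,
$$\PR(S>2\sqrt{dx}+2x)\leq2e^{-x},\qquad\PR(Z>8x)\leq2e^{-x}.$$
The same $S$ serves for all translates and dilates of $E$.
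\end{lemma}
\begin{proof}
By scaling and a rigid motion, assume that $n=1$ and $E=\{(a_iu_i)_i:\|u\|\leq1\}$ with $a_1\leq\dots\leq a_d$. Put
$$w_i(\lambda)=\frac{\lambda}{\lambda+a_i^2},\quad q(\lambda)=\sum_iw_i\theta_i^2-\lambda,\quad v(\lambda)=\sum_iw_i^2\theta_i^2,\quad G(\lambda)=\sum_iw_i\theta_i\xi_i.$$
The minimum over $u\in\RR^d$ of $\sum_i(\theta_i-a_iu_i)^2+\lambda(\|u\|^2-1)$ is $q(\lambda)$. Lagrange duality therefore gives $\sup_{\lambda>0}q(\lambda)=\dist(\theta,E)^2=:D^2$. Since
$$2w_i(\lambda/2)-w_i(\lambda)=\frac{w_i(\lambda)^2}{2-w_i(\lambda)}\geq\frac{w_i(\lambda)^2}2,$$
we have
\begin{equation}\label{self}
q(\lambda)+\tfrac12v(\lambda)\leq2q(\lambda/2)\leq2D^2.
\end{equation}
Define
$$S=\max_{k\leq d}\Big|\sum_{i\leq k}(\xi_i^2-1)\Big|,\qquad Z=\sup_{\lambda>0}\big\{2|G(\lambda)|-\tfrac14v(\lambda)\big\}.$$
As $1\geq w_1\geq\dots\geq w_d\geq0$, summation by parts gives $|\sum_iw_i(\xi_i^2-1)|\leq S$. So the expression in braces in \eqref{stat} differs from $q(\lambda)$ by at most $S+Z+v(\lambda)/4$. The upper bound on $T$ follows from \eqref{self}. For the lower bound, take $\lambda_k$ with $q(\lambda_k)\to D^2$. Then \eqref{self} gives $\limsup_k v(\lambda_k)\leq2D^2$, whence $T\geq D^2/2-S-Z$.

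The tail bound for $S$ is the Chernoff bound of \cite[Lemma 1]{LM}, with Doob's maximal inequality in place of Markov's. For $Z$, let $W$ be a standard Brownian motion. Each $w_i$ is nondecreasing in $\lambda$, so for $\lambda\leq\mu$,
$$\EW[G(\lambda)G(\mu)]\geq v(\lambda)=\EW[W(v(\lambda))W(v(\mu))],$$
with equality if $\lambda=\mu$. Slepian's inequality \cite{Sle}, applied to finite sets of $\lambda$ and extended by continuity, yields
$$\PR\big(\exists\lambda:G(\lambda)>4x+v(\lambda)/8\big)\leq\PR\big(\exists v\geq0:W(v)>4x+v/8\big)=e^{-x}.$$
The same holds for $-G$.
\end{proof}

\paragraph{Error probabilities of the test}~\\
We say that $\cE$ \emph{$\delta$-separates} $K$ if for all $h\in K$ and $f\in L_2$ there is $E\in\cE$ with
\begin{equation}\label{sep}
\dist(h,E)\leq\delta\qquad\text{and}\qquad\dist(f,E)\geq\dist(f,K)-\delta.
\end{equation}

\begin{lemma}\label{cover}
Let $\cE$ be a finite family of ellipsoids with at most $n^p$ shapes that $\delta$-separates $K$. Assume that $K$ and all members of $\cE$ lie in $B_s(A)$. Then
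$$\rho^\ast(N)\leq C\Big(r_n(2t)+\delta+\sqrt{\ln|\cE|/n}\Big),\qquad C=C(s,t,A,L,p,\eta).$$
\end{lemma}
\begin{proof}
Write $r=r_n(2t)$, so that $nr^2=r^{-1/(2t)}$. The ranks of $P$ and $P'$ satisfy $d\leq Cr^{-1/s}$ and $d'\leq Cr^{-1/t}$. Because $s>t$,
$$\sqrt{d\ln(en)}+\sqrt{d'}+\ln(en)\leq Cnr^2.$$
Apply Lemma \ref{conc}, with a union bound over the shapes for $S$ and over the members of $\cE$ for $Z$. Let $\Delta=C_0(r+\delta+\sqrt{\ln|\cE|/n})$, where $C_0\geq\max(1,A+L)$ is large enough. For each $f$, with $\PR_f$-probability at least $1-\eta/2$,
\begin{gather*}
\tfrac12\dist(Pf,PE)^2-\Delta^2\leq T(X,PE)\leq2\dist(Pf,PE)^2+\Delta^2\qquad\text{for all }E\in\cE,\\
\tfrac12\|P'f\|^2-\Delta^2\leq T(X',\{0\})\leq2\|P'f\|^2+\Delta^2.
\end{gather*}
We show that the test \eqref{test} decides correctly on this event if $\rho\geq8\Delta$.

Let $f\in K$. Then $\|P'f\|\leq Ar\leq\Delta$, and no $E$ with $\dist(f,E)\leq\delta$ is discarded. So \eqref{test} holds with $h=f$.

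Now let $f\in B_t(L)$ and suppose that \eqref{test} holds with some $h$. Choose $E$ as in \eqref{sep}. It is not discarded, so $\dist(Pf,PE)\leq3\Delta$. Likewise $\|P'f\|\leq3\Delta$. The part of $f$ beyond level $J$ has norm at most $Lr$, and the part of any $u\in E$ beyond level $J_0$ has norm at most $Ar$. Hence
$$\dist(f,K)\leq\delta+\dist(f,E)\leq\delta+6\Delta+(L+A)r\leq8\Delta.\qedhere$$
\end{proof}

\subsection{Separation by ellipsoids}
\begin{lemma}\label{geom}
In the setting of Theorem \ref{UB}, let $N(h)<R$ and $f\in L_2$. There is $g\in\cG$ such that the ellipsoid $E=\{u:Q(u+g)\leq Q(h+g)\}$ satisfies $\dist(f,E)\geq\dist(f,K)$.
\end{lemma}
\begin{proof}
The set $\cG$ is closed, convex and symmetric. It is bounded, since $Q(g)^2\leq M(g)\leq bQ(g)$ on $\cG$, and hence weakly compact. By the Hahn--Banach theorem, $M(u)=\max_{g\in\cG}(u,g)_Q$. Thus
$$\chi(u):=Q(u)^2-Q(h)^2+2M(u-h)=\max_{g\in\cG}\big\{Q(u+g)^2-Q(h+g)^2\big\}.$$
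The function $\chi$ is convex, vanishes at $h$, and is nonnegative on $\{N=R\}$ by \eqref{round}. If $u\in\cB_s\setminus K$, the open segment from $h$ to $u$ meets $\{N=R\}$, so $\chi(u)\geq0$ by convexity.

We may assume $\dist(f,K)>0$. The convex set $V=\{u\in\cB_s:\|u-f\|<\dist(f,K)\}$ is disjoint from $K$, so $\chi\geq0$ on $V$. The expression in braces is affine and weakly continuous in $g$, and convex and continuous in $u$. Sion's minimax theorem \cite{Sion} gives
$$\max_{g\in\cG}\inf_{u\in V}\big\{Q(u+g)^2-Q(h+g)^2\big\}=\inf_V\chi\geq0.$$
Take a maximiser $g$. If $h+g=0$, then $E=\{h\}\subset K$. Otherwise $E$ is the closure of $\{u:Q(u+g)<Q(h+g)\}$, a set disjoint from $V$. In both cases $\dist(f,E)\geq\dist(f,K)$.
\end{proof}

\subsection{Conclusion}
\paragraph{Theorem \ref{UB}}~\\
Let $U$ be the unit ball of $Q$. The ellipsoids in Lemma \ref{geom} contain $h$, have shape $U$, have their centre in $\cG$, and have radius at most $r_0=b(R+1)$. Let $\cE$ consist of the sets $c+rU$, with $c$ in a minimal $\delta$-net of $\cG$ and $r\in\{0,r_0/n,\dots,r_0\}$. Each ellipsoid from the lemma is within $L_2$-Hausdorff distance $\delta+C/n$ of a member of $\cE$. For $h\in K$, apply the lemma to $(1-1/n)h$. This shows that $\cE$ $(\delta+C'/n)$-separates $K$. Since $\ln|\cE|\leq\cH(\cG,\delta)+\ln(n+1)$, Lemma \ref{cover} proves the theorem.

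\paragraph{Upper bounds in Corollary \ref{cor}}~\\
(a) Let $N=q_1+\dots+q_p$ with Hilbert seminorms $q_k$. For $\pi\in\{1/n,\dots,1\}^p$ with $\sum_k\pi_k\leq1+p/n$, put
$$E_\pi=\Big\{u:\sum_kq_k(u)^2/\pi_k\leq R^2\Big\}.$$
By the Cauchy--Schwarz inequality, $E_\pi\subset\sqrt{1+p/n}\,K$. Each $h\in K$ lies in the $E_\pi$ with $n\pi_k=\max(1,\lceil nq_k(h)/R\rceil)$. So these at most $n^p$ ellipsoids $(C/n)$-separate $K$, and Lemma \ref{cover} applies.

(b) The embedding $\cB_s\subset L_2$ is compact. Hence there is an orthonormal basis $(e_i)_{i\geq1}$ of $L_2$ that is also a $Q$-orthogonal basis of $\cB_s$, and the min-max principle gives $Q(e_i)\geq ci^s$. Let $\Pi_k$ project onto the closed span of $\{e_i:i\geq k\}$, so that $\|\Pi_kg\|\leq Ck^{-s}Q(\Pi_kg)$. For $g\in\cG$,
$$Q(\Pi_kg)^2=(\Pi_kg,g)_Q\leq M(\Pi_kg)\leq C\kappa k^{m-s}Q(\Pi_kg),$$
and therefore $\|\Pi_kg\|\leq C\kappa k^{-\sigma}$.

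Let $I\geq0$ be the smallest integer with $\kappa2^{-I\sigma}\leq\delta$. For $0\leq i<I$, the coordinates of $g$ with index in $[2^i,2^{i+1})$ lie in a ball of dimension $2^i$ and radius $C\kappa2^{-i\sigma}$. Cover this ball at precision $\delta2^{i-I}$, and drop all indices $\geq2^I$. The volumetric bound gives
$$\cH(\cG,C\delta)\leq\sum_{0\leq i<I}2^i\ln\big(1+C2^{(I-i)(\sigma+1)}\big)\leq C(\kappa/\delta)^{1/\sigma}.$$
For $\delta=\kappa^{1/(2\sigma+1)}r_n(\sigma)$, the right-hand side is $Cn\delta^2$. Now apply Theorem \ref{UB}.

(c) Take $Q=\|\cdot\|_s$. Then \eqref{round} holds with $M=\kappa Q$ and $\kappa=\sup_KQ$. Apply (b) with $m=s$.

\paragraph{Upper bound in Theorem \ref{near}(a)}~\\
Let $N\in\mathcal N_\eps$, $Q=\|\cdot\|_s$, $N(h)\leq R=N(u)$ and $v=u-h\neq0$. For $\tau\geq1$ we have $N(h+\tau v)\geq\tau N(u)-(\tau-1)N(h)\geq R$. Hence
$$Q(h+\tau v)^2\geq(1+\eps)^{-2}R^2\geq Q(h)^2-2\eps R^2.$$
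Expanding the left-hand side gives
$$Q(h)^2-Q(u)^2=-2(h,v)_Q-Q(v)^2\leq(\tau-1)Q(v)^2+2\eps R^2/\tau.$$
Take $\tau=1+\sqrt{2\eps}R/Q(v)$. This proves \eqref{round} with $M=\sqrt{2\eps}R\,Q$. Corollary \ref{cor}(b) applies with $m=s$ and $b=\max(2,\sqrt2R)$, which does not depend on $\eps$.

\paragraph{Upper bounds in Theorem \ref{deriv}}~\\
The first norm in (a) is covered by Corollary \ref{cor}(a), and part (b) by Corollary \ref{cor}(c). For the other two norms, take $Q(f)^2=\|f\|^2+\|f^{(s)}\|^2$ and let $N(h)\leq R=N(u)$.

If $N(f)=\|f\|_{L_p}+\|f^{(s)}\|$, then $\|h^{(s)}\|-\|u^{(s)}\|\leq\|u-h\|_{L_p}$. So \eqref{round} holds with $M=C\|\cdot\|_{L_\infty}$. Every $g\in\cG$ then satisfies $\|g\|\leq C$ and $|\langle f^{(s)},g^{(s)}\rangle|\leq C\|f\|_{L_\infty}$ for all $f\in C_c^\infty(0,1)$. Thus $g^{(2s-1)}$ has total variation at most $C$. By Birman and Solomjak \cite{BS}, an $L_2$-bounded class whose $(k-1)$-th derivatives have uniformly bounded variation has $L_2$-entropy $O(\delta^{-1/k})$. Apply Theorem \ref{UB} with $\delta=r_n(2s)\leq r_n(2t)$.

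In (c), write $W(f)=\|\,|f|+|f^{(m)}|\,\|$. Then
$$Q(h)^2-Q(u)^2\leq\|h\|^2-\|u\|^2+W(u)^2-W(h)^2\leq4R\,W(u-h).$$
The interpolation inequality for intermediate derivatives gives $W(f)\leq C\|f\|^{1-m/s}Q(f)^{m/s}$, so Corollary \ref{cor}(b) applies.

\section{Proof of the lower bounds}
\subsection{Description of the Strategy}
For a prior $\nu$ let $\PR_\nu=\int\PR_f\,\nu(\dx f)$, and let $\mathrm{TV}\in[0,1]$ denote total variation distance. For any priors $\nu_0,\nu_1$, the two maximal errors of a test for \eqref{problem} add up to at least
\begin{equation}\label{bayes}
1-\mathrm{TV}(\PR_{\nu_0},\PR_{\nu_1})-\nu_0(H_0\text{ fails})-\nu_1(H_1\text{ fails}).
\end{equation}
If this exceeds $\eta$, then $\rho^\ast(N)\geq\rho$.

\paragraph{Membership in $B_t(L)$}~\\
Suppose that the union of the two supports meets $K$, stays bounded in $\cB_s$, and has $L_2$-diameter tending to $0$. By \eqref{interp}, its $\|\cdot\|_t$-diameter also tends to $0$. By admissibility, it lies in $B_t(L)$ for large $n$. This applies to the priors for Theorems \ref{generic}, \ref{near}(b) and \ref{deriv}, and we use it there without further mention.

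\paragraph{The term $r_n(2t)$}~\\
This is the classical argument of \cite{IS}, as used in \cite{Car,Gut}. Let $\nu_0$ be the point mass at $0$. Let $\nu_1$ be uniform on the functions $a2^{-J/2}\sum_k\pm\psi_{J,k}$, where $a=c2^{-Jt}$, $c\leq L$, and $J$ is as in section \ref{UBsec}. The likelihood ratio has second moment $\cosh(na^22^{-J})^{2^J}\leq e^{Cc^4}$, so $\mathrm{TV}<1-\eta$ for small $c$. These functions lie in $B_t(L)$. If $K\subset B_s(A)$, their distance from $K$ is at least $a-A2^{-Js}$, which exceeds $a/2$ for large $n$. So $\rho^\ast(N)\gtrsim r_n(2t)$ for every admissible norm, and uniformly over $\mathcal N_1$. This completes the proofs of Corollary \ref{cor} and Theorem \ref{deriv}(a).

\paragraph{Indistinguishable families}~\\
Let $\mathcal S_j$ be the set of unit vectors $2^{-j/2}\sum_k\pm\psi_{j,k}$.

\begin{lemma}\label{codes}
Let $\gamma\in(0,1)$, and let a nonzero $v_z\in L_2$ be given for each $z\in\bigcup_j\mathcal S_j$. For every large enough $j_0\geq3$ there are disjoint sets $Z_j^0,Z_j^1\subset\mathcal S_j$, $j\geq j_0$, each of size $D_j=\lceil\exp(\gamma^22^j/8)\rceil$, such that the following holds with $Z_j=Z_j^0\cup Z_j^1$.
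\begin{enumerate}
\item[(i)] $|\langle z,\zeta\rangle|\leq\gamma$ for distinct $z,\zeta\in Z_j$.
\item[(ii)] $|\langle v_z,\zeta\rangle|\leq\gamma\|P_iv_z\|$ for $z\in Z_j$, $\zeta\in Z_i$ and $i>j$.
\item[(iii)] Let $f_0\in L_2$ and $a>0$. For $\iota\in\{0,1\}$, let $\nu_\iota$ be the law of $f_0+av_z$ with $z$ uniform on $Z_j^\iota$. Then
$$na^2\max_{z\in Z_j}\|v_z\|^2\leq\gamma^22^j/16\quad\Longrightarrow\quad\mathrm{TV}(\PR_{\nu_0},\PR_{\nu_1})\leq D_j^{-1/4}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
We construct the $Z_j$ successively. Draw $2D_j$ independent uniform elements of $\mathcal S_j$. For such an element $\zeta$ and a fixed $v$, Hoeffding's inequality gives $\PR(|\langle v,\zeta\rangle|>\gamma\|P_jv\|)\leq2\exp(-\gamma^22^j/2)$. At most $4jD_j^2$ conditions from (i) and (ii) have $j$ as their highest level. Since $8jD_j^2\exp(-\gamma^22^j/2)<1$ for large $j$, some outcome satisfies them all. By (i) its elements are distinct.

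It remains to split $Z_j$. The distance in (iii) does not depend on $f_0$. It is a nondecreasing function of $na^2$, because lowering $na^2$ amounts to adding independent noise. So we may assume that $f_0=0$ and that the condition in (iii) holds with equality. Enumerate $Z_j$, and let $\Lambda_1,\dots,\Lambda_{2D_j}$ be the likelihood ratios $\dx\PR_{av_z}/\dx\PR_0$. They are nonnegative and satisfy $\EW_0\Lambda_i^2\leq\sqrt{D_j}$. For independent uniform signs $\omega_i$,
$$\EW_\omega\EW_0\Big(\frac1{D_j}\sum_{i=1}^{D_j}\omega_i(\Lambda_{2i}-\Lambda_{2i-1})\Big)^2\leq2D_j^{-1/2}.$$
Some choice of signs meets this bound. It assigns one member of each pair to $Z_j^0$ and the other to $Z_j^1$. The Cauchy--Schwarz inequality now gives (iii).
\end{proof}

Given such sets and $m\in[0,s]$, define the seminorm
$$\phi_m(f)=\sup_{j\geq j_0}\,\max_{\zeta\in Z_j^1}2^{jm}|\langle f,\zeta\rangle|\leq\|f\|_m.$$
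Only the sets $Z_j^1$ enter this definition. The seminorm will therefore distinguish the two families, although the data cannot.

\subsection{Application to Theorem \ref{generic}}
Let $N_0$ be admissible, with $b^{-1}\|\cdot\|_s\leq N_0\leq b\|\cdot\|_s$. It suffices to find, arbitrarily close to $N_0$, a nonempty open set of norms on which $\rho^\ast(N)\gtrsim r_n(s)$.

\paragraph{Priors}~\\
We need points at which $N_0$ cannot be reduced much by a small change in $L_2$. Put $\gamma=1/(16b^2)$ and $A=b/\gamma$. For $z\in\mathcal S_j$, let $y$ minimise
$$h\mapsto N_0(h)+A2^{js}\|z-h\|$$
over $\cB_s$. A minimiser exists because this function is convex, continuous and coercive on a Hilbert space. Comparison with $h=z$ gives $\|y-z\|\leq\gamma$ and $N_0(y)\leq b2^{js}$. In particular $\langle y,z\rangle\geq1/2$, so $N_0(y)\geq2^{js}/(2b)$. Minimality and the triangle inequality give $N_0(y)\leq N_0(h)+A2^{js}\|y-h\|$ for all $h$. Hence $v_z=y/N_0(y)$ satisfies $N_0(v_z)=1$ and
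\begin{equation}\label{vz}
\|v_z\|\leq4b2^{-js},\qquad2^{js}\langle v_z,z\rangle\geq\frac1{2b},\qquad N_0(h)\geq1-A2^{js}\|h-v_z\|\quad(h\in\cB_s).
\end{equation}
Apply Lemma \ref{codes} to these $v_z$. Let $z\in Z_j^0$ and $\zeta\in Z_i^1$. If $i\leq j$, then $|\langle y,\zeta\rangle|\leq2\gamma$ by (i) or by orthogonality, so $2^{is}|\langle v_z,\zeta\rangle|\leq4b\gamma$. If $i>j$, then (ii) gives $2^{is}|\langle v_z,\zeta\rangle|\leq\gamma\|v_z\|_s\leq b\gamma$. Thus $\phi_s(v_z)\leq1/(4b)$.

For $\eps\in(0,1]$, put $N_1=N_0+4b\eps\phi_s$. This norm is admissible and tends to $N_0$ as $\eps\to0$. By the above and \eqref{vz},
\begin{align}
N_1(v_z)&\leq1+\eps&&(z\in Z_j^0),\label{g0}\\
N_1(h)&\geq1+2\eps-(A+4b)2^{js}\|h-v_z\|&&(z\in Z_j^1,~h\in\cB_s).\label{g1}
\end{align}
Fix $\lambda>1$ with $\lambda^2(1+\eps)<1+2\eps$. Let $N$ be any admissible norm with $\lambda^{-1}N_1\leq N\leq\lambda N_1$. We use the priors of (iii) with $f_0=0$ and $a=R/(\lambda(1+\eps))$.

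\paragraph{Conclusion}~\\
By \eqref{g0}, $\nu_0$ is supported in $K$. If $ah\in K$, then $N_1(h)\leq\lambda^2(1+\eps)$. So \eqref{g1} gives $\dist(av_z,K)\gtrsim2^{-js}$ for all $z\in Z_j^1$. Let $j\geq j_0$ be minimal with $16nb^2a^24^{-js}\leq\gamma^22^j/16$. Then $2^{-js}\asymp r_n(s)$, and $\mathrm{TV}\to0$ by (iii). Now \eqref{bayes} gives $\rho^\ast(N)\gtrsim r_n(s)$ on a neighbourhood of $N_1$. Together with Corollary \ref{cor}(c), this proves the theorem.

\subsection{Application to Theorem \ref{near}}
Apply Lemma \ref{codes} with $\gamma=1/2$, $v_z=z$, and $j_0$ so large that $D_{j_0}^{-1/4}<1-\eta$. Put $e=4^{-s}\psi_{2,1}$ and $x(f)=4^s\langle f,\psi_{2,1}\rangle$. Then $\|e\|_s=x(e)=1$ and
\begin{equation}\label{xphi}
x(f)^2+\phi_s(f)^2\leq\|f\|_s^2,\qquad\phi_m(e)=0,\qquad\phi_m(z)\leq2^{jm}/2\quad(z\in Z_j^0).
\end{equation}

\paragraph{Part (a)}~\\
Let $\kappa=\sqrt\eps$ and
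$$N(f)=\max\big\{\|f\|_s,~|x(f)|+\kappa\phi_s(f)\big\}.$$
By \eqref{xphi}, $N\leq\sqrt{1+\eps}\,\|\cdot\|_s$, so $N\in\mathcal N_\eps$. If $\kappa\leq n^{-s/(4s+1)}$, then $\kappa^{1/(2s+1)}r_n(s)\leq r_n(2s)\leq r_n(2t)$, and there is nothing left to prove. So assume $\kappa>n^{-s/(4s+1)}$, and consider
$$f_z=R(1-\kappa^2/4)\,e+az,\qquad a=\tfrac12\kappa R2^{-js},\qquad z\in Z_j.$$
We have $\|f_z\|_s^2=R^2(1-\kappa^2/4+\kappa^4/16)\leq R^2$, so $f_z\in B_t(L)$. For $z\in Z_j^0$, \eqref{xphi} gives $f_z\in K$. For $z\in Z_j^1$, the linear functional $h\mapsto x(h)+\kappa2^{js}\langle h,z\rangle$ is at most $R$ on $K$ and equals $R(1+\kappa^2/4)$ at $f_z$. Therefore
$$\dist(f_z,K)\geq\frac{\kappa^2R/4}{4^s+\kappa2^{js}}.$$
Let $j\geq j_0$ be minimal with $na^2\leq2^j/64$, so that (iii) applies. Since $n\kappa^2\geq1$, we have $2^j\asymp(n\kappa^2)^{1/(2s+1)}$. Hence $\kappa2^{js}\asymp(\kappa^{4s+1}n^s)^{1/(2s+1)}\geq1$, and
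$$\rho^\ast(N)\gtrsim\kappa2^{-js}\asymp\eps^{\frac1{4s+2}}r_n(s).$$
None of the constants depends on $\eps$.

\paragraph{Part (b)}~\\
Let $m=2s-\sigma$ and
$$N(f)^2=\|f\|_s^2+W(f)^2,\qquad W(f)=\sqrt\eps\,\big(|x(f)|+\phi_m(f)\big).$$
By \eqref{xphi}, $N^2\leq(1+2\eps)\|\cdot\|_s^2$, so $N\in\mathcal N_\eps$. If $N(h)\leq R=N(u)$, then
$$\|h\|_s^2-\|u\|_s^2\leq W(u)^2-W(h)^2\leq2R\,W(u-h).$$
Since $W\leq C\|\cdot\|_m$, the upper bound follows from \eqref{interp} and Corollary \ref{cor}(b).

For the lower bound, put $a=\frac R42^{-j\sigma}$ and $\beta=2^{jm}a\leq R/4$. By continuity there is $x_0\in[R/2,R]$ with
$$x_0^2+R\beta/4+\eps(x_0+\beta/2)^2=R^2.$$
Let $f_z=x_0e+az$, so that $\|f_z\|_s^2=x_0^2+R\beta/4$. For $z\in Z_j^0$, \eqref{xphi} gives $f_z\in K$. For $z\in Z_j^1$, consider the convex quadratic form
$$q(h)=\|h\|_s^2+\eps\big(x(h)+2^{jm}\langle h,z\rangle\big)^2\leq N(h)^2.$$
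It satisfies $q(f_z)\geq R^2+\eps R\beta/2$. Because $4^{js}a=2^{jm}R/4$, its derivative at $f_z$ is a linear functional of $L_2$-norm at most $C2^{jm}$. By convexity, $R^2\geq q(f_z)-C2^{jm}\|h-f_z\|$ for every $h\in K$. Thus $\dist(f_z,K)\gtrsim a$. For the minimal $j\geq j_0$ with $na^2\leq2^j/64$ we have $a\asymp r_n(\sigma)$, and (iii) completes the proof.

\subsection{Application to Theorem \ref{deriv}(b) and (c)}\label{LBder}
\paragraph{Priors}~\\
Fix $\alpha>0$ and an integer $k$ with $\alpha(k+1)/2>(1+\alpha)/(2\sigma+1)$. In each part we will specify a function $\Psi:\RR\to[0,\infty)$ that is not a polynomial. On some finite set, $\Psi$ then differs from every polynomial of degree at most $k$. So there is a signed measure on that set which annihilates these polynomials but not $\Psi$. Normalising its positive and negative parts gives finitely supported probability measures $\mu_0,\mu_1$ with the same moments up to order $k$ and
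$$\int\Psi\,\dx\mu_0=:\Psi_0,\qquad\int\Psi\,\dx\mu_1=\Psi_0+4\Gamma,\qquad\Gamma>0.$$
Let $D=\lceil n^{(1+\alpha)/(2\sigma+1)}\rceil$ and $w=\ell/D$, with $\ell\in(0,1]$ fixed. Given a nonzero $g\in H^s(\RR)$ supported in $[0,1]$, put
$$v=w^\sigma\sum_{i=1}^Da_i\,g(\cdot/w-i+1).$$
Let $\nu_\iota$ be the law of $(R/A_0)(f_0+v)$ when the $a_i$ are independent with law $\mu_\iota$. We will choose $\Psi,g,\ell,f_0$ and a deterministic $A_0\asymp1$ such that, with probability tending to one,
\begin{equation}\label{goal}
N(f_0+v)\leq A_0\ \text{ under }\mu_0,\qquad\dist\big(f_0+v,\{N\leq A_0\}\big)\gtrsim w^\sigma\ \text{ under }\mu_1.
\end{equation}

\paragraph{Statistical distance}~\\
The $D$ bumps are orthogonal. By sufficiency, the experiment reduces to independent observations $\mathcal N(\vartheta a_i,1)$, where $\vartheta=(R/A_0)\sqrt n\,w^{\sigma+1/2}\|g\|\asymp n^{-\alpha/2}$. For one coordinate, expand the two mixture densities relative to $\mathcal N(0,1)$ in Hermite polynomials. The Cauchy--Schwarz inequality and subadditivity over coordinates give
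$$\mathrm{TV}(\PR_{\nu_0},\PR_{\nu_1})\leq\frac D2\bigg(\sum_{p>k}\frac{\vartheta^{2p}}{p!}\Big(\int a^p\,\dx(\mu_1-\mu_0)\Big)^2\bigg)^{1/2}\lesssim D\vartheta^{k+1}\to0.$$
Since $w^\sigma\asymp r_n(\sigma)^{1+\alpha}$, it only remains to establish \eqref{goal}.

\paragraph{Conclusion for part (b)}~\\
Here $\sigma=s$. Fix $x$ such that $\Phi(y)=F(x,y)^2$ is not a polynomial. We claim that for some $y_0$,
$$\Psi(a)=\tfrac12\big(\Phi(y_0+a)+\Phi(y_0-a)\big)$$
is not a polynomial. Indeed, $\Psi$ is even and $\Psi(a)/a^2\to c:=F(0,1)^2$ as $a\to\infty$. If $\Psi$ is a polynomial, it therefore equals $\Phi(y_0)+ca^2$. If this held for all $y_0$, the continuous function $\Phi(y)-cy^2$ would be midpoint-affine and hence affine, a contradiction.

Let $f_0$ be the polynomial of degree at most $s$ with $\cD f_0(0)=(x,y_0)$, where $\cD f=(f,f',\dots,f^{(s)})$. Let $g^{(s)}$ be the product of the first $s$ Rademacher functions on $[0,1]$, and zero elsewhere. It takes each of the values $\pm1$ on half of $[0,1]$, and it is orthogonal to all polynomials of degree less than $s$. So its $s$-fold integral $g$ is supported in $[0,1]$.

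Write $f=f_0+v$. On $[0,\ell]$, the first $s$ components of $\cD f$ equal $x+O(\ell)$. On the $i$-th cell, the last component takes each of the values $y_0\pm a_i$ on half of the cell. Hence, uniformly in $D$ and $(a_i)$,
$$N(f)^2=c_\ell+\frac\ell D\sum_{i=1}^D\Psi(a_i)+O(\ell^2),\qquad c_\ell=\int_\ell^1F(\cD f_0)^2.$$
Fix $\ell$ so small that the remainder is at most $\Gamma\ell/2$ in absolute value. Put $A_0^2=c_\ell+\ell(\Psi_0+\Gamma)$ and $A_1^2=A_0^2+2\Gamma\ell$. By the law of large numbers, with probability tending to one, $N(f)\leq A_0$ under $\mu_0$ and $N(f)\geq A_1$ under $\mu_1$.

We convert this gap into an $L_2$-distance by smoothing. Let $\varpi\in C_c^\infty(0,1)$ be a probability density. For $0<\tau<w$ define, on $[0,1-\tau]$,
$$S_\tau h=\int_0^1h(\cdot+\tau y)\varpi(y)\,\dx y,\qquad N_\tau(h)=\|F(\cD h)\|_{L_2([0,1-\tau])}.$$
Minkowski's inequality gives $N_\tau(S_\tau h)\leq N(h)$. Moving the derivatives onto $\varpi$ gives $N_\tau(S_\tau h)\leq C\tau^{-s}\|h\|$. The function $\cD f$ is bounded by $C$ and has total variation at most $C/w$. A shift by at most $\tau$ therefore changes it by at most $C\sqrt{\tau/w}$ in $L_2$. It follows that
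$$N(f)\leq N_\tau(f)+C\sqrt\tau\leq N_\tau(S_\tau f)+C\sqrt{\tau/w}.$$
So if $N(f)\geq A_1$ and $N(h)\leq A_0$, then
$$A_1\leq A_0+C\tau^{-s}\|f-h\|+C\sqrt{\tau/w}.$$
Taking $\tau$ to be a small fixed multiple of $w$ yields $\|f-h\|\gtrsim w^s$. This proves \eqref{goal}.

\paragraph{Conclusion for part (c)}~\\
Here $\sigma=2s-m$. Take $\ell=1$, $f_0=1$, any nonzero $g\in C_c^\infty(0,1)$, and
$$\Psi(a)=\|g^{(s)}\|^2a^2+2\|g^{(m)}\|_{L_1}|a|.$$
Put $\beta=w^{2(s-m)}$, which tends to $0$. Uniformly on $[0,1]$ we have $v=o(\beta)$ and $v^{(m)}=O(\beta)$, so
$$N(1+v)^2=1+\frac\beta D\sum_{i=1}^D\Psi(a_i)+o(\beta).$$
The first half of \eqref{goal} follows with $A_0^2=1+\beta(\Psi_0+\Gamma)$.

For the second half, take $q\in C_c^\infty(0,1)$ with $|q|\leq1$, and put $p=\sum_i\operatorname{sign}(a_i)\,q(\cdot/w-i+1)$. The affine functional
$$\Lambda(h)=2\langle h^{(s)},v^{(s)}\rangle-\|v^{(s)}\|^2+2\int_0^1\big(h+ph^{(m)}\big)-1$$
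satisfies $\Lambda\leq N^2$. Moreover,
$$\Lambda(1+v)=1+\frac\beta D\sum_{i=1}^D\Big(\|g^{(s)}\|^2a_i^2+2|a_i|\int_0^1qg^{(m)}\Big)+o(\beta).$$
Fix $q$ with $\int qg^{(m)}$ close enough to $\|g^{(m)}\|_{L_1}$. Then under $\mu_1$, with probability tending to one, $\Lambda(1+v)\geq A_0^2+\Gamma\beta$. By integration by parts, the linear part of $\Lambda$ has $L_2$-norm at most
$$2\|v^{(2s)}\|+2+2\|p^{(m)}\|\leq Cw^{-m}.$$
Hence $N(h)\leq A_0$ implies $\|1+v-h\|\geq\Gamma\beta w^m/C=\Gamma w^\sigma/C$. This proves \eqref{goal} and completes the proof of Theorem \ref{deriv}.

\end{document}
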